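\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{claim}[definition]{Claim}
\newtheorem{remark}[definition]{Remark}

\newcommand{\qr}{\mathcal{Q}}
\newcommand{\Qu}{\mathsf{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\resp}{\mathit{rfacts}}
\newcommand{\cell}{\mathit{cell}}
\newcommand{\bl}{\mathit{bl}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\Some}{\textsc{Some}}
\newcommand{\Each}{\textsc{Each}}

\title{The Frontier of Parallel Scalability for Queries with Negation under First-Order Local Computation}
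\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A query scales if $p$ servers can evaluate it on $m$ facts in a constant number of rounds with load $O(m/p^{\varepsilon})$, for some $\varepsilon>0$. Unions of conjunctive queries with negation scale. We study how far this extends for randomised plans that use arbitrary distribution policies and whose local computations are first-order with arbitrary built-in relations, that is, in $\mathrm{AC}^0$. It does not extend to relational algebra: for all $c<1/4$ and $\delta>0$, such a plan on $m^c$ servers with load $m^{1-\delta}$ needs $\Omega(\log m/\log\log m)$ rounds to decide whether a graph has diameter at most three. For the same plans we prove two dichotomies. All sentences with a given quantifier prefix scale if and only if the quantifiers other than the first and the last are all alike. A self-join-free conjunctive query with negated conjunctive subqueries scales if and only if it avoids a configuration of paths that can be detected in polynomial time. The lower bounds use no complexity assumption and allow servers to re-encode the data. They do not cover servers that can count exactly.
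\end{abstract}

\section{Introduction}
\label{sec:intro}

In the massively parallel communication model (MPC)~\cite{KS11}, $p$ servers evaluate a query by alternately reshuffling data and computing locally. An algorithm is judged by its number of rounds and by its load, the largest amount of data that a server receives in a round. For a conjunctive query on $m$ facts, the Hypercube algorithm and its refinements achieve a load of about $m/p^{\varepsilon}$, where $\varepsilon>0$ depends only on the query~\cite{AU10,BKS17,KBS16}. Much work has gone into finding the best $\varepsilon$. That \emph{some} $\varepsilon$ exists is the reason for using the model at all: more servers give each server a polynomially smaller share. We call a query \emph{scalable} if this can be achieved in a constant number of rounds.

Ameloot et al.~\cite{AGKNS15} describe reshuffles abstractly by distribution policies, and Geck, Ketsman, Neven and Schwentick~\cite{GKNS16} carry this framework over to queries with union and negation. Negation changes the task, because a server that does not see a fact cannot conclude that it is absent. Geck et al.\ determine the complexity of checking a given policy, and they suggest letting servers exploit their knowledge of the policy. With that knowledge every query in their class is scalable, since each answer follows from the presence or absence of a bounded number of facts. A negated \emph{subquery}, as in SQL's \texttt{NOT EXISTS}, speaks about unboundedly many facts. This paper asks how much negation can be allowed before no choice of policies, even over many rounds, makes a query scalable.

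The classical fact that first-order queries have constant-depth circuits does not answer the question. Those circuits have polynomially many wires, and simulating them generally takes more servers than there are facts. We are interested in $p=m^{\eta}$ for small $\eta$.

Our model iterates the one-round scheme of~\cite{GKNS16}. Each round has its own distribution policy. Each server applies its own local program, which may produce facts over any auxiliary schema, and the whole plan may be chosen at random. The one restriction is that local programs are computed by circuits of constant depth and polynomial size. This covers relational algebra with arbitrary built-in relations, such as orders, arithmetic, hash functions and the policies themselves. A single server holding all the data could evaluate any first-order query, so a lower bound has to come from the need to divide the data.

We first show that relational algebra is not scalable in this model. The sentence
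\[
\forall x\,\forall y\,\exists z\,\exists w\;(x\sim z\wedge z\sim w\wedge w\sim y),
\]
where $\sim$ means equal or adjacent, says that a graph has diameter at most three. For all $c<1/4$ and $\delta>0$, a plan that evaluates it on $m^c$ servers with load $m^{1-\delta}$ needs $\Omega(\log m/\log\log m)$ rounds. In constantly many rounds, then, these servers cannot reduce the load by any fixed power of $m$.

Next, we locate the frontier in terms of quantifiers. All sentences with prefix $\Qu_1\cdots\Qu_e$ are scalable if $\Qu_2=\dots=\Qu_{e-1}$. Every other prefix has a sentence with a lower bound of the above form, for some $c>0$. The same criterion applies to queries with free variables, which count as leading existential quantifiers. In particular, every prenex sentence with three quantifiers is scalable.

Finally, we classify individual queries in the language obtained from conjunctive queries with negation by replacing negated atoms with negated conjunctive subqueries. We identify a configuration of paths, called a \emph{fan}, that can be detected in polynomial time. Every query without a fan is scalable. Every self-join-free query with a fan satisfies a lower bound of the above form.

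All lower bounds come from one argument. We hide witnesses, each made of $k$ bits, in a random input, where $k$ is a large constant. One negated subquery can test such witnesses for every $k$. A server with small load is affected by few bits of each witness. A message that depends on few bits of each witness depends, in fact, on at most one of all these bits, because there are too many possible combinations for the communication available. The two observations alternate through the rounds, and in the end the answer depends on at most one bit. The argument uses the restriction on local programs in an essential way, and we claim no lower bound for servers that can count or sort.

\bigskip
\noindent
{\bf Outline.} Section~\ref{sec:relwork} reviews related work and Section~\ref{sec:defs} defines the model. Section~\ref{sec:exist} treats existential queries and provides the tools for our algorithms. Section~\ref{sec:block} proves the central lower bound and applies it to the diameter. The two dichotomies are in Sections~\ref{sec:prefix} and~\ref{sec:fans}, and Section~\ref{sec:discussion} lists open problems. Three technical proofs are given in the appendix.

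\section{Related work}
\label{sec:relwork}

Beame, Koutris and Suciu~\cite{BKS17} prove tight one-round load bounds for full conjunctive queries on skew-free data, and multi-round bounds for tuple-based algorithms. Worst-case bounds for joins appear in~\cite{KBS16,Hu21}. Frisk, Fan and Koutris~\cite{FFK26} recently obtained load $\tilde O(m/p^{1/\kappa})$ for every join, where $\kappa$ is a parameter of the hypergraph. Hu and Yi~\cite{HY20} study join-aggregate queries and prove lower bounds for matrix multiplication in the semiring model. These results concern the value of the exponent, or the dependence on the output size. We ask whether a positive exponent exists, and our lower bounds hold for a single output bit. They do not assume that the facts of a witness have to meet. Our algorithms use the separation of heavy and light values that is standard in this literature.

For unrestricted local computation, Roughgarden, Vassilvitskii and Wang~\cite{RVW18} and Charikar, Ma and Tan~\cite{CMT20} prove round lower bounds of order $\log_L m$ for load $L$. These are constant when $L$ is a power of $m$. Stronger bounds are known under hardness conjectures~\cite{NS20} and relative to a random oracle~\cite{CHS20}. We restrict the local programs instead. We know of no earlier superconstant round lower bound for a fixed first-order query at load $m^{1-\delta}$ in a model that permits re-encoding.

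The closest work in technique is Rossman's lower bound for detecting cliques with constant-depth circuits~\cite{Ros08}. The idea of planting a witness and following, gate by gate, how much of it can affect the computation is his. His argument counts gates. Our plans may use any polynomial number of gates and of potential messages, so we count the messages actually sent, and we also use the bound on the load of each server. For this we rely on the theorem of Linial, Mansour and Nisan~\cite{LMN93}. We bound sensitivity by Markov's inequality for polynomials, in the manner of Nisan and Szegedy~\cite{NS94}.

Quantifier prefixes also organise the sequential fine-grained complexity of first-order queries~\cite{GIKW19}. Hu and Wang~\cite{HW23} study the sequential evaluation of differences of conjunctive queries. B\'ar\'any, ten Cate and Otto~\cite{BCO12} study queries with guarded negation. The absence of a fan can be read as a weak form of guardedness.

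\section{Definitions}
\label{sec:defs}

\subsection{Queries and instances}

An \emph{instance} is a finite set of facts over a relational schema. First-order formulas may use equality, contain no constants, and are evaluated over the active domain. The query is always fixed, and constants in asymptotic notation may depend on it. Logarithms are binary, and $[n]=\{1,\dots,n\}$.

A \emph{prefix class} consists of all prenex formulas, over all schemas, with a given number of free variables and a given quantifier prefix. Its \emph{pattern} $\Qu_1\cdots\Qu_e$ has one $\exists$ for each free variable, followed by the prefix. The pattern is \emph{tame} if $\Qu_2=\dots=\Qu_{e-1}$. Every pattern of length at most three is tame.

\subsection{Conjunctive queries with negated subqueries}

A \emph{conjunctive query with negated subqueries} has the form
\[
H(\mathbf{x})\leftarrow A_1,\dots,A_s,\ \neg\psi_1,\dots,\neg\psi_l.
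\]
The $A_i$ are relational atoms, called \emph{outer atoms}. Their variables are the \emph{outer variables}, and they include $\mathbf{x}$. Each \emph{subquery} $\psi_i$ is a nonempty conjunction of relational atoms in which all variables that are not outer are existentially quantified. These are its \emph{inner variables}. The query is \emph{self-join-free} if no relation name occurs twice. If every subquery is one atom without inner variables, we obtain the conjunctive queries with negation of~\cite{GKNS16}.

\subsection{Networks, policies, and plans}

We consider instances with at most $m$ facts over a universe $U=[N]$, where $m\le N\le m^{O(1)}$. A \emph{network} is a set of $p$ nodes. As in~\cite{AGKNS15,GKNS16}, a \emph{distribution policy} assigns to each node $\kappa$ an arbitrary set $\resp(\kappa)$ of facts over $U$, for which $\kappa$ is \emph{responsible}.

A \emph{local program} maps instances over $U$ to instances over $U$, possibly of another schema. It is given by a Boolean circuit with negations and with AND and OR gates of unbounded fan-in. The circuit has one input for each possible input fact and one output for each possible output fact. Throughout the paper, these circuits have depth at most $d$ and size at most $m^d$, counting inputs and outputs, for an arbitrary constant $d$. Every first-order formula with built-in relations on $U$ defines such a program~\cite{Imm99}.

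\begin{definition}
A \emph{plan} with $r$ rounds consists of policies $\resp_1,\dots,\resp_r$ and local programs $F_{i,\kappa}$. On an instance $I$ it computes $I_0=I$ and
\[
I_i=\bigcup_{\kappa}F_{i,\kappa}\big(I_{i-1}\cap\resp_i(\kappa)\big)\qquad(1\le i\le r).
\]
Its \emph{result} is $I_r$. Its \emph{load} on $I$ is the largest size of a local instance $I_{i-1}\cap\resp_i(\kappa)$.
\end{definition}

A node can address a fact to any recipient, itself included, by writing the recipient's name into an extra column. Hence routing may depend on the data, although policies do not. A fact produced by several nodes is counted once in the load. Remark~\ref{rem:copies} shows that counting all copies would not change which queries are scalable.

\subsection{Scalability}

A \emph{randomised plan} specifies, for every $m$, a probability distribution on plans. It \emph{computes $\qr$ with load $L$} if, for every instance $I$ with at most $m$ facts, with probability at least $2/3$ the result is $\qr(I)$ and the load is at most $L$. All statements concern sufficiently large $m$.

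\begin{definition}
Let $\qr$ be a query.
\begin{itemize}
\item $\qr$ is \emph{scalable} if there are $r$ and $\varepsilon>0$ such that, for every fixed $\eta\in(0,1]$, a randomised plan with $r$ rounds and at most $m^{\eta}$ nodes computes $\qr$ with load $O(m^{1-\varepsilon\eta})$.
\item $\qr$ is \emph{unscalable} if there is $c>0$ such that, for every fixed $\delta>0$, every randomised plan with at most $m^c$ nodes that computes $\qr$ with load $m^{1-\delta}$ has $\Omega(\log m/\log\log m)$ rounds. We then say that $\qr$ is unscalable \emph{with exponent $c$}.
\end{itemize}
\end{definition}

The constant in the round bound may depend on $c$, $\delta$ and $d$. No query is both scalable and unscalable, but the second property is stronger than the negation of the first.

\section{Scalability: existential queries}
\label{sec:exist}

Fix $\beta\in(0,1/4]$ and let $b=\lceil m^{\beta}\rceil$. We call a task \emph{cheap} if a randomised plan performs it with load $O(m/b)$ and failure probability $m^{-\omega(1)}$, using $O(1)$ rounds and at most $b^{C}$ nodes. Here the number of rounds and $C\ge3$ must not depend on $\beta$. A cheap query is scalable: take $\beta=\eta/(C+1)$.

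Cheap tasks can be composed a constant number of times, and $b^{O(1)}$ of them can run side by side on separate nodes with tagged facts. We use a fresh, fully random hash function in each step. A relation of size $O(m)$ is kept for later rounds by hashing its facts to $b$ extra nodes that copy them. In the same way we obtain the active domain of the input as a unary relation $\Dom$.

The first lemma is the familiar partitioning of a join into blocks.

\begin{lemma}
\label{lem:exist}
Evaluating an existential formula over relations of size $O(m)$ is cheap.
\end{lemma}

\begin{proof}
Add the conjunct $\Dom(x)$ for each variable $x$, and let $A_1,\dots,A_s$ be all relational atoms of the formula, negated or not. Let $h$ hash all possible facts to $[b]$. The node $(i_1,\dots,i_s)\in[b]^s$ is responsible for the facts with hash value in $\{i_1,\dots,i_s\}$. By the Chernoff bound its load is $O(m/b)$.

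This node considers the valuations $V$ with $h(V(A_j))=i_j$ for all $j$. It knows for each $j$ whether $V(A_j)$ is present, so it can evaluate the quantifier-free part and output the answer that $V$ derives. Every valuation is considered by some node.
\end{proof}

In particular, unions of conjunctive queries with negation and inequalities are scalable. To go further, we hash by values, and for that we need to set frequent values aside.

\begin{lemma}
\label{lem:heavy}
It is cheap to compute, and to make known to all nodes, a numbered list of $O(b^3)$ values of the input such that every other value occurs in at most $m/b^2$ input facts.
\end{lemma}

\begin{proof}
Take $b^3$ independent random linear orders on the possible facts. For each order, find the least input fact: hash the input to $b$ nodes, compute the local minima, and compare them at one node per order. List the values in these $b^3$ facts, numbered by order and position. The facts are independent uniform samples from the input. A value that occurs in more than $m/b^2$ facts is therefore missed with probability at most $(1-b^{-2})^{b^3}\le e^{-b}$. The list can be broadcast since $b^3=O(m/b)$.
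\end{proof}

We call the listed values \emph{heavy} and the other values in $\Dom$ \emph{light}. A \emph{case} for a formula $\varphi$ assigns heavy values to some of its free variables. The remaining free variables $x_1,\dots,x_s$ are the \emph{light variables} of the case.

\begin{definition}
A \emph{summary} for a case consists of a set $F_0$ of $O(m/b)$ facts and, for each light value $v$, a set $F(v)$ of facts tagged with $v$, such that
\begin{itemize}
\item $|F(v)|=O(m/b^2)$ and $\sum_v|F(v)|=O(m)$; and
\item for all light values $v_1,\dots,v_s$, a fixed first-order formula decides from $F_0\cup F(v_1)\cup\dots\cup F(v_s)$ whether $\varphi$ holds when each $x_i$ is mapped to $v_i$.
\end{itemize}
\end{definition}

\begin{lemma}
\label{lem:summary}
If it is cheap to compute a summary for each case of $\varphi$, then every projection of $\varphi$ is cheap.
\end{lemma}

\begin{proof}
A case can be named by positions in the list of heavy values. We reserve a group of nodes for each of the $b^{O(1)}$ names, and each group computes its summary. We add to $F(v)$ a fact saying that $v$ is light.

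Let $h$ hash values to $[b]$. The node $(i_1,\dots,i_s)$ of the group receives $F_0$ and all $F(v)$ with $h(v)\in\{i_1,\dots,i_s\}$. The size of a hash class is a sum of independent terms, each $O(m/b^2)$, with mean $O(m/b)$. It is thus $O(m/b)$ with probability $1-e^{-\Omega(b)}$. The node tests all tuples of light values with $h(v_j)=i_j$ for all $j$, and outputs the projections of the satisfying valuations. Every valuation is tested in some group.
\end{proof}

When we construct a summary, we begin by substituting the heavy values. Each atom is replaced by a fresh relation over its remaining variables, obtained by selection and projection. An atom is \emph{keyed} if it contains a light variable, and we fix one such variable as its \emph{key}. By Lemma~\ref{lem:heavy}, a keyed atom has $O(m/b^2)$ facts with any given light value as key.

\section{A lower bound for two block problems}
\label{sec:block}

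In this section we prove a lower bound for two problems that do not mention queries. All our unscalability results follow by encoding one of them.

\subsection{Block problems}

Fix $t\ge2$ and positive integers $a_1,\dots,a_t$, and let $a=a_1+\dots+a_t$. For a large number $n$, let $X_i$ and $Z_i$ be sets with
\[
|X_i|=n^{a_i+1},\qquad |Z_i|=n^{a_i}.
\]
Put $X=\prod_iX_i$, $Z=\prod_iZ_i$ and $M=|Z|=n^a$. Thus $|X|=Mn^t$.

A \emph{block system of width $k$} consists of maps $\sigma_{ij}:X_i\to Z_i$, for $i\in[t]$ and $j\in[k]$, all of whose fibres have size at most $2n$. The elements of $X$ are \emph{candidates} and the elements of $[k]\times Z$ are \emph{cells}. The \emph{block} $\bl(\xi)$ of a candidate $\xi=(\xi_1,\dots,\xi_t)$ consists of the $k$ cells
\[
\cell_j(\xi)=\big(j,\sigma_{1j}(\xi_1),\dots,\sigma_{tj}(\xi_t)\big),\qquad j\in[k].
\]
For $\Lambda\subseteq X$, we write $\bl(\Lambda)$ for the union of the blocks of its members. A cell lies in at most $(2n)^t$ blocks.

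The input to a block problem is a set $Y$ of cells. A candidate $\xi$ is \emph{complete} if $\bl(\xi)\subseteq Y$.

\medskip
\noindent
\fbox{\parbox{0.96\linewidth}{
\Some: Is there a complete candidate?\\[2pt]
\Each\ (for $t=2$ and $a_1=a_2=2$): Is there, for each $\xi_1\in X_1$, some $\xi_2\in X_2$ such that $(\xi_1,\xi_2)$ is complete?}}
\medskip

We treat the two problems together by partitioning $X$ into \emph{rows} of equal size. For \Some, the only row is $X$. For \Each, the rows are the sets $\{\xi_1\}\times X_2$. Both problems ask whether every row contains a complete candidate.

A \emph{template} is a set of facts, each labelled with ``true'' or with one literal ``$u\in Y$'' or ``$u\notin Y$'', where $u$ is a cell. It defines the instance $I(Y)$ of all facts whose label holds. A query $\qr$ \emph{encodes} a block problem if, for every fixed $k$, every block system of width $k$ has a template with $O(M)$ facts such that the map sending $Y$ to the truth value of $\qr(I(Y))\ne\emptyset$ is the problem or its complement.

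\begin{theorem}
\label{thm:block}
A query that encodes \Some\ or \Each\ is unscalable with every exponent $c\in(0,1/(2a))$.
\end{theorem}

The hard block systems are random. We prove the following lemma in the appendix.

\begin{lemma}
\label{lem:maps}
Fix $k$ and $\theta>0$, and let $\ell=\lceil t^2(a+1)/\theta\rceil$. For all large $n$, there is a block system of width $k$ with the following properties.
\begin{enumerate}
\item[(B1)] Two distinct cells lie together in at most $(\log n)^t$ blocks.
\item[(B2)] The blocks of two distinct candidates share at most four cells.
\item[(B3)] For every set $E$ of at most $Mn^{-\theta}$ cells, the fraction of candidates $\xi$ with $|\bl(\xi)\cap E|\ge\ell$ is at most $tk/n$.
\end{enumerate}
\end{lemma}

It will be important that $\ell$ does not depend on $k$.

\subsection{From plans to protocols}

A plan may exceed its load on some inputs. We pass to a normal form in which this cannot happen.

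\begin{definition}
A \emph{protocol} is a sequence of \emph{inboxes}. An inbox is a family of Boolean functions of $Y$, called \emph{messages}. Each message is a constant, a literal, or a function of the messages in one earlier inbox. One message is designated as the \emph{answer}.

The protocol has \emph{load} $L$ if, for every $Y$, at most $L$ messages of each inbox have value $1$. It has \emph{depth} $e$ and \emph{size} $S$ if there are at most $S$ messages and each is computed from $Y$ by a circuit of depth at most $e$ and size at most $S$.
\end{definition}

We use approximate counting~\cite{AB84,Sto83}: for every $L\ge1$, there is a circuit of constant depth and polynomial size that accepts if at most $L$ of its inputs are $1$ and rejects if more than $2L$ are.\footnote{The OR of a random subset of the inputs, of density $1/(2L)$, distinguishes the two cases with a constant gap in probability. A linear number of such ORs can be fixed to work for all inputs, and an approximate majority circuit~\cite{AB84} detects the gap.}

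\begin{lemma}
\label{lem:relay}
Consider a template with at most $m$ facts and a plan with $r\le\log m$ rounds on $p\le m$ nodes. Let $L\ge\lceil m/p\rceil$, and let $f=m^{\Omega(1)}$ be an integer. There is a protocol with $O(rp^2)$ inboxes, load $2fL$, depth $O(r)$ and size $m^{O(1)}$ with the following property. Whenever the plan has load at most $L$ on $I(Y)$, the answer tells whether its result is nonempty.
\end{lemma}

\begin{proof}
Modify the last local programs so that they output a flag if their output was nonempty, and add a round that delivers the flag to one node. Split the template into $p$ parts of size at most $L$. The labels of each part form an inbox, and the parts act as the senders of the first round. In later rounds the senders are the nodes.

For each round and each receiver $\kappa$, take a tree with fan-in at most $f$, constant height and $O(p)$ vertices, whose leaves are the $p$ senders and whose root is $\kappa$. A leaf holds those facts of its sender for which $\kappa$ is responsible. An inner vertex holds the union of the sets it receives. A vertex passes its set to its parent if the approximate counter accepts the set, and passes nothing otherwise. The root applies the local program of $\kappa$ to its set.

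The inbox of an inner vertex has one message for each child and each possible fact. That message is a function of the child's inbox, where a leaf has the inbox of its sender. At most $2fL$ messages of an inbox are $1$. If all local instances of the plan have size at most $L$, then nothing is ever dropped. The answer is a function of the last root's inbox, and we place it in an inbox of its own. Each round adds constant depth.
\end{proof}

\begin{remark}
\label{rem:copies}
The same trees, with $f=\lceil\sqrt b\rceil$, can be inserted into a cheap plan. The resulting plan still has $O(1)$ rounds and $b^{O(1)}$ nodes, and a node receives $O(m/\sqrt b)$ facts even if all copies are counted. Our upper bounds therefore also hold with the usual accounting of the MPC model.
\end{remark}

\subsection{Planted blocks}

For a Boolean function $g$ on sets of cells and a set $H$ of cells, define the derivative
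\[
\partial_Hg(W)=\sum_{G\subseteq H}(-1)^{|H\setminus G|}\,g\big((W\setminus H)\cup G\big).
\]
We write $\partial_u$ for $\partial_{\{u\}}$. A cell $u$ \emph{affects} a family $\cG$ of functions at $W$ if $\partial_ug(W)\ne0$ for some $g\in\cG$.

The next lemma, also proved in the appendix, bounds the derivatives of an inbox in terms of its load. The number of its messages may be much larger.

\begin{lemma}
\label{lem:fourier}
Fix $\alpha>0$. Let $q$ be a power of two with $n^{-\alpha}\le q\le1/2$, and let $W$ contain each cell independently with probability $q$. Let $\cG$ be a family of $n^{O(1)}$ Boolean functions with circuits of size $n^{O(1)}$ and depth at most $(\alpha/20)\log n/\log\log n$. Suppose that at every point at most $L$ of them are $1$, where $L\ge1$. Then the following hold for large $n$.
\begin{enumerate}
\item For $1\le h=O(\log^2n)$,
\[
\sum_{|H|=h}\Pr\big[\partial_Hg(W)\ne0\text{ for some }g\in\cG\big]\le2L\,(2n^{2\alpha})^h.
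\]
\item With probability $1-n^{-\omega(1)}$, at most $15n^{3\alpha}L$ cells affect $\cG$ at $W$.
\end{enumerate}
\end{lemma}

\begin{proposition}
\label{prop:core}
Fix one of the two block problems and $\theta\in(0,1/4]$. There are $k\ge8$ and $\gamma>0$ such that, for all large $n$, there are a block system of width $k$ and a random pair $(Y,Y')$ with the following properties.
\begin{enumerate}
\item With probability $1-o(1)$, $Y$ is a yes-instance and $Y'$ is a no-instance.
\item Every protocol with $P\le n^{1-3\theta}$ inboxes, load $L=Mn^{-2\theta}$, size $n^{O(1)}$ and depth $\gamma\log n/\log\log n$ gives different answers on $Y$ and $Y'$ with probability at most $1/k+o(1)$.
\end{enumerate}
The last error term depends on the protocol only through the exponent of its size bound.
\end{proposition}

\begin{proof}
Let $\ell$ be as in Lemma~\ref{lem:maps}. Put $\alpha=\theta/(4\ell)$ and $\gamma=\alpha/20$, and let $k$ be a multiple of $8$ with $\alpha k/2\ge a+t+1$. Take the block system of Lemma~\ref{lem:maps}. Let $q$ be the power of two with $n^{-\alpha}\le q<2n^{-\alpha}$. Let $\lambda=\log^2n$, and let $\pi$ be $\lambda$ divided by the size of a row. Rows have size $Mn^t$ for \Some\ and $n^3$ for \Each. In both cases,
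\begin{equation}
\label{eq:sparse}
\pi\,(2n)^t=O(\lambda/n).
\end{equation}

We make three independent choices. The set $W$ contains each cell with probability $q$. The set $\Pi$ of \emph{planted} candidates contains each candidate with probability $\pi$. The row $\rho$ is uniformly random. Put $\Pi_\rho=\Pi\cap\rho$ and
\[
Y=W\cup\bl(\Pi).
\]
We obtain $Y'$ from $Y$ by deleting one uniformly random cell from the block of each $\xi\in\Pi_\rho$.

\begin{claim}
\label{clm:planted}
The following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] Every row meets $\Pi$, and $|\Pi_\rho|\le2\lambda$.
\item[(b)] For every $\xi\in\Pi_\rho$, the block $\bl(\xi)$ is disjoint from $W\cup\bl(\Pi\setminus\{\xi\})$.
\item[(c)] No candidate outside $\Pi$ is complete in $Y$.
\end{enumerate}
\end{claim}

A row misses $\Pi$ with probability at most $e^{-\lambda}$. Together with the Chernoff bound, this gives (a). The expected number of candidates violating (b) is at most $\lambda k(q+\pi(2n)^t)=o(1)$.

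For (c), suppose that $\xi\notin\Pi$ is complete. Either $k/2$ of its cells lie in $W$ or, by (B2), the blocks of at least $k/8$ planted candidates meet $\bl(\xi)$. By~\eqref{eq:sparse}, this has probability at most
\[
2^kq^{k/2}+\big(k\pi(2n)^t\big)^{k/8}=O(n^{-\alpha k/2}+n^{-k/16})=O(n^{-a-t-1}).
\]
A union bound over the $n^{a+t}$ candidates proves the claim. The first statement of the proposition follows from (a) and (c).

\medskip
Now fix a protocol. For a message $g$ and $\Gamma\subseteq X$, let $g^{\Gamma}(W)=g(W\cup\bl(\Gamma))$. For an inbox $\cG$, let $\cG^{\Gamma}$ be the family of all $g^{\Gamma}$ with $g\in\cG$. Lemma~\ref{lem:fourier} applies to $\cG^{\Gamma}$ for every fixed $\Gamma$.

Call $(\Lambda,H)$ a \emph{thin pair} if $\Lambda$ is a set of at most $2\lambda$ candidates with pairwise disjoint blocks, $H\subseteq\bl(\Lambda)$, $|H|\ge2$, and $1\le|H\cap\bl(\xi)|\le\ell$ for every $\xi\in\Lambda$.

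\begin{claim}
\label{clm:unseen}
The following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(d)] For every inbox $\cG$ and every $\xi\in\Pi_\rho$, fewer than $\ell$ cells of $\bl(\xi)$ affect $\cG^{\Pi\setminus\{\xi\}}$ at $W$.
\item[(e)] For every message $g$ and every thin pair $(\Lambda,H)$ with $\Lambda\subseteq\Pi_\rho$, we have $\partial_Hg^{\Pi\setminus\Lambda}(W)=0$.
\end{enumerate}
\end{claim}

For fixed $\Lambda$ and every nonnegative function $\Phi$, independence gives
\begin{equation}
\label{eq:unplant}
\mathbb{E}\big[\mathbf{1}_{\Lambda\subseteq\Pi}\,\Phi(\Pi\setminus\Lambda)\big]
=\Big(\frac{\pi}{1-\pi}\Big)^{|\Lambda|}\mathbb{E}\big[\mathbf{1}_{\Lambda\cap\Pi=\emptyset}\,\Phi(\Pi)\big]
\le(2\pi)^{|\Lambda|}\,\mathbb{E}\,\Phi(\Pi).
\end{equation}
This lets us replace planted candidates by candidates that are independent of $W$ and $\Pi$, at the cost of a factor $2\lambda$ each.

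Towards (d), fix an inbox $\cG$ and let $E$ be the set of cells that affect $\cG^{\Pi}$ at $W$. By Lemma~\ref{lem:fourier}.2, with probability $1-n^{-\omega(1)}$ we have $|E|\le15n^{3\alpha}L\le Mn^{-\theta}$. A uniform candidate in a uniform row is uniform in $X$. By~\eqref{eq:unplant} and (B3), the expected number of violations of (d), over all inboxes, is at most
\[
P\cdot2\lambda\cdot\big(tk/n+n^{-\omega(1)}\big)=o(1).
\]

Towards (e), fix $l=|\Lambda|$, where $1\le l\le2\lambda$. List $\Lambda$ as $\xi^1,\dots,\xi^l$ and write
\[
H=\{\cell_j(\xi^i):i\in[l],\ j\in J_i\}
\]
with nonempty sets $J_i\subseteq[k]$. Fix one of the at most $2^{kl}$ choices of these sets. Then $h=\sum_i|J_i|$ satisfies $2\le h\le\ell l$. Choose $\xi^1,\dots,\xi^l$ independently and uniformly from a uniform row. We claim that, for every set $H_0$ of $h$ cells,
\begin{equation}
\label{eq:spread}
\Pr[H=H_0]\le\frac{(2^th)^l}{M\,n^{\max(1,\,l-1)}}.
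\end{equation}
If $l=1$, then $\bl(\xi^1)$ must contain two given cells. By (B1), this has probability at most $(\log n)^t/(Mn^t)\le1/(Mn)$. If $l\ge2$, then every $\bl(\xi^i)$ must meet $H_0$. For $\xi^1$ this has probability at most $2^th/M$. Given the row and the earlier candidates, the last coordinate of $\xi^i$ is uniform in $X_t$. Each further candidate therefore contributes a factor of at most $2nh/|X_t|\le2h/n$. This proves~\eqref{eq:spread}.

We combine~\eqref{eq:unplant} and~\eqref{eq:spread} with Lemma~\ref{lem:fourier}.1, summed over the inboxes. The expected number of thin pairs with $|\Lambda|=l$ that violate (e) is at most
\[
2^{kl}\,(2\lambda)^l\cdot\frac{(2^{t+1}\ell\lambda)^l}{M\,n^{\max(1,\,l-1)}}\cdot2PL\,(2n^{2\alpha})^{\ell l}
\ \le\ 2P\,n^{\theta l-\max(1,\,l-1)}.
\]
Here we used $L\le M$ and $2\alpha\ell=\theta/2$. The sum over $l$ is $O(Pn^{2\theta-1})=o(1)$, which proves the claim.

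\medskip
Fix $W$, $\Pi$ and $\rho$ satisfying (a)--(e). Consider the \emph{cube} of all sets $Y\setminus E$ with $E\subseteq\bl(\Pi_\rho)$. It contains $Y$ and $Y'$. By (b), for $\Lambda\subseteq\Pi_\rho$ and $H\subseteq\bl(\Lambda)$,
\begin{equation}
\label{eq:cube}
\partial_Hg\big(Y\setminus\bl(\Lambda)\big)=\partial_Hg^{\Pi\setminus\Lambda}(W).
\end{equation}

\begin{claim}
On the cube, every message depends on at most one cell.
\end{claim}

We argue by induction along the inboxes. Constants and literals have the property. Suppose that all messages of an inbox $\cG$ have it, and let $g$ be a message that is a function of them.

If a message of $\cG$ depends on a cell $u\in\bl(\xi)$, where $\xi\in\Pi_\rho$, then it is a literal on the cube. Its derivative in $u$ is then nonzero at every point of the cube, and in particular at $Y\setminus\bl(\xi)$. By~\eqref{eq:cube} and (d), there are fewer than $\ell$ such cells in each block. Hence $g$ depends on fewer than $\ell$ cells of each block.

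Write $g$ on the cube as a multilinear polynomial, and suppose that its degree is at least two. Let $H$ be the set of cells in a monomial of highest degree, and let $\Lambda$ be the set of those $\xi\in\Pi_\rho$ whose block meets $H$. Then $(\Lambda,H)$ is a thin pair, and $\partial_Hg$ is a nonzero constant on the cube. This contradicts~\eqref{eq:cube} and (e). So $g$ has degree at most one. Since it takes only two values, it depends on at most one cell. This proves the claim.

In particular, on the cube the answer depends on at most one cell, which is determined by $W$, $\Pi$ and $\rho$. This cell is deleted in $Y'$ with probability $1/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Suppose that a randomised plan with $r$ rounds computes $\qr$ on at most $m^c$ nodes with load $m^{1-\delta}$. We may assume $p=\lfloor m^c\rfloor$, $\delta<c$ and $r\le\log m$. Choose $\theta\in(0,1/4]$ with $3\theta<1-2ac$ and $2\theta<a\delta/2$. Take $k$ and $\gamma$ from Proposition~\ref{prop:core}. Choose $n=\Theta(m^{1/a})$ such that the template for its block system has at most $m$ facts and at most $m$ values, and rename the values into $U$.

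Apply Lemma~\ref{lem:relay} with $f=\lceil m^{\delta/2}\rceil$ to every plan in the distribution, negating the answer if the template gives the complement. The protocols have $O(n^{2ac}\log n)\le n^{1-3\theta}$ inboxes and load $O(Mn^{-a\delta/2})\le Mn^{-2\theta}$. On each input, the random protocol solves the block problem with probability at least $2/3$. It is thus correct on both $Y$ and $Y'$ with probability at least $1/3$, and so it gives different answers with probability at least $1/3-o(1)$. As $k\ge8$, Proposition~\ref{prop:core} shows that its depth exceeds $\gamma\log n/\log\log n$. The depth is $O(r)$, and hence $r=\Omega(\log m/\log\log m)$.
\end{proof}

\subsection{Graphs of diameter three}

Our first application uses a layered graph with hubs, as is customary in reductions to diameter problems~\cite{RV13}.

\begin{theorem}
\label{thm:diameter}
Let $0<c<1/4$ and $\delta>0$. Every randomised plan with $\mathrm{AC}^0$ local programs that decides, on at most $m^c$ nodes and with load $m^{1-\delta}$, whether a graph with at most $m$ edges has diameter at most three needs $\Omega(\log m/\log\log m)$ rounds.
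\end{theorem}

\begin{proof}
We encode \Some\ with $t=2$ and $a_1=a_2=1$. The graph has four disjoint layers
\[
V_0=X_1,\qquad V_1=[k]\times Z_1,\qquad V_2=[k]\times Z_2,\qquad V_3=X_2.
\]
For every $j$, we join $\xi_1\in V_0$ to $(j,\sigma_{1j}(\xi_1))\in V_1$, and $\xi_2\in V_3$ to $(j,\sigma_{2j}(\xi_2))\in V_2$. We join $(j,z_1)\in V_1$ to $(j,z_2)\in V_2$ if $(j,z_1,z_2)\notin Y$. Finally, we add a path $h_1,h_2,h_3$ and join $h_i$ to all of $V_{i-1}\cup V_i$. This is a template with $O(n^2)$ edges.

The distance to $h_2$ is two for vertices in $V_0\cup V_3$ and at most one for all others. Two vertices of $V_0$, or of $V_3$, have a common neighbour. So only pairs $(\xi_1,\xi_2)\in V_0\times V_3$ can be at distance more than three. Their neighbourhoods lie in $V_1\cup\{h_1\}$ and $V_2\cup\{h_3\}$, and the only edges between these two sets are those between $V_1$ and $V_2$. Hence the pair is at distance at most three if and only if some cell of its block is missing from $Y$. The diameter is therefore at most three if and only if no candidate is complete. Theorem~\ref{thm:block} applies with $a=2$.
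\end{proof}

\section{Scalability: quantifier prefixes}
\label{sec:prefix}

This section proves the following dichotomy.

\begin{theorem}
\label{thm:prefix}
Consider randomised plans with $\mathrm{AC}^0$ local programs. If the pattern of a prefix class is tame, then all its queries are scalable. Otherwise, the class contains an unscalable query over unary and binary relations.
\end{theorem}

The two halves are Propositions~\ref{prop:tame} and~\ref{prop:wild}.

\subsection{Upper bounds}

The main step is to show that the innermost quantifier is harmless.

\begin{lemma}
\label{lem:last}
Let $\mu$ be quantifier-free and $\Qu\in\{\exists,\forall\}$. Every projection of $\Qu z\,\mu(\mathbf{x},z)$ is cheap.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:summary}. A summary for a formula is also one for its negation, so we may assume $\Qu=\exists$. We treat equality as the relation $\{(v,v):v\in\Dom\}$, which adds one fact per value.

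Fix a case and substitute the heavy values. Every atom is now keyed, or has no variables, or has $z$ as its only variable. The \emph{type} of a value in $\Dom$ is the set of atoms of the last kind that it satisfies. By Lemma~\ref{lem:exist}, we can compute the set $D_\tau$ of values of each type $\tau$.

We also compute the least element of $D_\tau$ and the successor function of $D_\tau$, for the natural order of $U$. To this end, hash the values into $b$ parts. The least element is the least of the $b$ local minima. For each ordered pair of parts, one node finds for each element of $D_\tau$ in the first part the next larger element of $D_\tau$ in the second. This yields at most $b$ facts per value. We hash them by that value to $b^2$ nodes, with load $O(m/b)$, and keep the least proposal.

Let $F_0$ contain the facts without arguments and the least element of each type, marked with its type. For a light value $v$, let $F(v)$ contain the facts of keyed atoms with key $v$. For every value occurring in these facts, $F(v)$ also records its type and its successor, if there is one. This adds a constant number of facts for each keyed fact. The size bounds of a summary hold, and the sets can be computed by Lemma~\ref{lem:exist}.

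It remains to decide $\exists z\,\mu$ for light values $v_1,\dots,v_s$. Call a value \emph{near} if it occurs in a keyed fact with one of these keys. If the value of $z$ is not near, then all keyed atoms that contain $z$ are false, so the truth of $\mu$ depends only on the type of that value. If $D_\tau$ has a value that is not near, then the least such value is either the least element of $D_\tau$ or the successor of a near value. It therefore suffices to test the near values, their successors and the least elements. For each of them, $F_0\cup F(v_1)\cup\dots\cup F(v_s)$ gives the type and the truth value of every other atom.
\end{proof}

\begin{proposition}
\label{prop:tame}
Every query with a tame pattern is scalable.
\end{proposition}

\begin{proof}
Quantifier-free queries are covered by Lemma~\ref{lem:exist}. Otherwise, let the pattern be $\Qu_1\cdots\Qu_e$, with variables $x_1,\dots,x_e$ and quantifier-free part $\mu$. If $\Qu_1=\dots=\Qu_{e-1}=\exists$, then Lemma~\ref{lem:last} applies. By tameness, this covers all queries with at least two free variables.

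In the remaining cases only $x_1$ can be free. Let $\chi(x_1)=\Qu_2x_2\cdots\Qu_ex_e\,\mu$. By tameness, $\chi$ or its negation is covered by Lemma~\ref{lem:exist} or Lemma~\ref{lem:last}. It defines a subset of $\Dom$, which has size $O(m)$. A constant number of applications of Lemma~\ref{lem:exist} complement this set if necessary and evaluate the quantifier on $x_1$, if there is one.
\end{proof}

\subsection{Lower bounds}

\begin{proposition}
\label{prop:wild}
Every prefix class whose pattern is not tame contains an unscalable query over unary and binary relations.
\end{proposition}

\begin{proof}
Let $t=2$ and $a_1=a_2=2$. We use the template with $A=X_1$, $B=X_2$ and
\begin{align*}
R&=\{(\xi_1,(j,\sigma_{1j}(\xi_1)))\}, &
S&=\{((j,z_1),(j,z_2)):(j,z_1,z_2)\in Y\},\\
T&=\{((j,\sigma_{2j}(\xi_2)),\xi_2)\}, &
\bar S&=\{((j,z_1),(j,z_2)):(j,z_1,z_2)\notin Y\}.
\end{align*}
It has $O(n^4)$ facts. Let
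\begin{align*}
\mu_\forall&=\neg\big(R(x,z)\wedge\bar S(z,w)\wedge T(w,y)\big),\\
\mu_\exists&=R(x,z)\to\big(S(z,w)\wedge T(w,y)\big).
\end{align*}
For either quantifier $\Qu$, a candidate $(x,y)$ is complete if and only if it satisfies $\forall z\,\Qu w\,\mu_\Qu$. Consequently,
\begin{align*}
&\exists x\,\exists y\,\forall z\,\Qu w\,\big(A(x)\wedge B(y)\wedge\mu_\Qu\big)&&\text{encodes \Some, and}\\
&\forall x\,\exists y\,\forall z\,\Qu w\,\big(A(x)\to(B(y)\wedge\mu_\Qu)\big)&&\text{encodes \Each.}
\end{align*}
These four sentences and their negations realise all eight prefixes of length four whose two middle quantifiers differ.

A pattern $\Qu_1\cdots\Qu_e$ that is not tame has $\Qu_i\ne\Qu_{i+1}$ for some $2\le i\le e-2$. Take the sentence with prefix $\Qu_1\Qu_i\Qu_{i+1}\Qu_e$ and insert dummy variables at the other positions. Then remove the leading existential quantifiers that stand for free variables. The resulting query has a nonempty answer exactly when the sentence is true. It is unscalable by Theorem~\ref{thm:block}.
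\end{proof}

\section{Scalability: conjunctive queries with negated subqueries}
\label{sec:fans}

A prefix class that is not tame still contains many scalable queries. For self-join-free conjunctive queries with negated subqueries, we can tell exactly which queries these are.

Let $\psi$ be a subquery. An \emph{exit path} of $\psi$ is a sequence $z_1,\dots,z_e,x$ of distinct variables, with $e\ge1$, in which the $z_i$ are inner, $x$ is outer, and any two consecutive variables occur together in an atom of $\psi$. We call $x$ its \emph{end}. An atom \emph{meets} the path if it contains one of its variables.

\begin{definition}
A \emph{fan} of $\psi$ is a nonempty set $\cP$ of exit paths of $\psi$ such that
\begin{enumerate}
\item[(F1)] some atom of $\psi$ meets all paths in $\cP$; and
\item[(F2)] no atom of $\psi$, and no outer atom, both meets all paths in $\cP$ and contains the end of one of them.
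\end{enumerate}
A query has a fan if one of its subqueries has one.
\end{definition}

\begin{example}
Consider the following queries:
\[
\begin{array}{ll}
\qr_1:&H()\leftarrow A(x),B(y),\neg\exists z\,\big(R(x,z)\wedge T(z,y)\big),\\[2pt]
\qr_2:&H()\leftarrow A(x),B(y),\neg\exists z\exists w\,\big(R(x,z)\wedge S(z,w)\wedge T(w,y)\big),\\[2pt]
\qr_3:&H()\leftarrow A(x,y),\neg\exists z\exists w\,\big(R(x,z)\wedge S(z,w)\wedge T(w,y)\big).
\end{array}
\]
Query $\qr_1$ has no fan, because $R$ and $T$ meet every exit path and together contain both ends. In $\qr_2$, the paths $z,x$ and $w,y$ form a fan, because only $S$ meets both. Query $\qr_3$ has no fan, because its outer atom contains the end of every exit path. \hfill$\Box$
\end{example}

\begin{theorem}
\label{thm:fans}
Let $\qr$ be a conjunctive query with negated subqueries, and consider randomised plans with $\mathrm{AC}^0$ local programs.
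\begin{enumerate}
\item If $\qr$ has no fan, then it is scalable.
\item If $\qr$ has a fan and is self-join-free, then it is unscalable.
\item Whether $\qr$ has a fan can be decided in time polynomial in the size of $\qr$.
\end{enumerate}
\end{theorem}

We prove the first two statements below and the third in the appendix.

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:fans}.1]
We apply Lemma~\ref{lem:summary} to the body of $\qr$, whose free variables are the outer variables. Fix a case and substitute the heavy values. The outer variables of the residual query are the light variables. A fan of this query would be a fan of $\qr$, so there is none.

If every atom is keyed or has no variables, a summary is immediate. We let $F_0$ contain the facts without arguments, and $F(v)$ the keyed facts with key $v$. We reach this situation by repeating the following step.

Let $S$ be an atom that has variables but is not keyed. It belongs to a subquery $\psi$, and all its variables are inner. Consider all exit paths of $\psi$ that start at a variable of $S$. If there are any, they satisfy (F1) and must violate (F2). So some keyed atom $G$, which is outer or belongs to $\psi$, meets all of them. If there are none, let $G$ be a true atom without variables.

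Let $K$ be the set of variables that can be reached from $\vars(S)\setminus\vars(G)$ by passing, within atoms of $\psi$, through inner variables outside $\vars(G)$. An atom that contains a variable of $K$ has all its variables in $K\cup\vars(G)$. Indeed, an inner variable outside $G$ belongs to $K$, and an outer variable outside $G$ would end an exit path from $S$ that avoids $G$.

Let $\cA$ be the set of atoms of $\psi$ whose variables lie in $K\cup\vars(G)$. It contains $S$. In $\psi$, replace the atoms of $\cA$ by one atom $G'$ over $\vars(G)$, defined by
\[
G'\ \equiv\ G\wedge\exists K\bigwedge_{A\in\cA}A.
\]
The body keeps its meaning, since the variables of $K$ occur only in $\cA$, and $G$ is in $\cA$, outer or true. The relation $G'$ is cheap by Lemma~\ref{lem:exist}. It is a subset of $G$, so it inherits the key of $G$ and the bounds on its size and on the number of facts per key. The number of atoms that have variables but are not keyed has decreased.

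To repeat the step, we check that it creates no fan. Other subqueries are unaffected. Suppose that $\cP$ is a fan of the new subquery. Its paths avoid $K$. If $G'$ contains an inner variable, then $G$ was an atom of $\psi$ with the same variables. Each step of an exit path uses an atom with an inner variable. An atom witnessing (F1) also has one, since by (F2) it contains no end. Hence $\cP$ is a set of exit paths of the old subquery and satisfies (F1) there.

The old subquery had no fan, so some old atom meets all paths in $\cP$ and contains an end. By (F2) for the new subquery, this atom was removed, and so it belongs to $\cA$. Its variables on the paths then lie in $\vars(G)$. Thus $G'$ meets all paths and contains an end, which contradicts (F2).
\end{proof}

\subsection{Lower bounds}

Each path of a fan will carry one coordinate of a cell to an outer variable. Condition (F2) keeps all relations small.

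\begin{proof}[Proof of Theorem~\ref{thm:fans}.2]
Let $\cP$ be a fan of $\psi$, and let $x_1,\dots,x_t$ be the distinct ends of its paths. We have $t\ge2$, since otherwise an outer atom containing $x_1$ would violate (F2). Let $S$ be an atom of $\psi$ that meets all paths. By (F2) it contains no end, so it meets each path in an inner variable.

Let $\cP_i$ be the set of paths with end $x_i$. We encode \Some\ with $a_i=t|\cP_i|$, so that $a=t|\cP|$. Identify $Z_i$ with $([n]^t)^{\cP_i}$. A cell then consists of an index $j\in[k]$ and one \emph{coordinate} in $[n]^t$ for each path.

For a candidate $\xi$ and $j\in[k]$, define a valuation $V_{\xi,j}$ as follows.
\begin{itemize}
\item The end $x_i$ is mapped to $\xi_i$.
\item An inner variable $z$ on a path of $\cP$ is mapped to the tuple formed by $j$ and the coordinates of $\cell_j(\xi)$ for the paths through $z$.
\item Every other variable is mapped to a dummy value $*$.
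\end{itemize}
For every atom $A$ that is outer or belongs to $\psi$, the template contains all facts $V_{\xi,j}(A)$. The fact $V_{\xi,j}(S)$ and the cell $u=\cell_j(\xi)$ determine each other, and we label this fact with $u\notin Y$. All other facts are labelled true. The relations of the other subqueries are empty, so these subqueries are false. These choices are compatible because $\qr$ is self-join-free.

\smallskip\noindent\emph{Size.}
An atom that contains $x_i$ meets all paths in $\cP_i$, and their coordinates make up $\sigma_{ij}(\xi_i)$. Hence $V_{\xi,j}(A)$ is determined by $j$, by the coordinates of the paths that $A$ meets, and by one of at most $2n$ preimages for each end in $A$. If $A$ meets all paths, it contains no end and has at most $kn^a$ facts. Otherwise it has at most $kn^{a-t}(2n)^t$ facts. The template thus has $O(M)$ facts.

\smallskip\noindent\emph{Correctness.}
The valuations of the outer variables that satisfy the outer atoms are exactly those that map $(x_1,\dots,x_t)$ to a candidate $\xi$ and all other outer variables to $*$. We show that $\psi$ holds under such a valuation if and only if $\xi$ is not complete.

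If $\cell_j(\xi)\notin Y$, then $V_{\xi,j}$ satisfies all atoms of $\psi$. Conversely, let $V$ be an extension that satisfies them. Then $V(S)$ is the fact of a cell $u\notin Y$, say with index $j$. Take a path in $\cP_i$ and follow it from a variable of $S$ to its end. Consecutive variables share an atom $A$, all of whose facts have the form $V_{\xi',j'}(A)$. Therefore all inner variables along the way carry the index $j$ and the coordinate of $u$ for this path. At the last step, this coordinate is matched with the corresponding coordinate of $\sigma_{ij}(\xi_i)$. As this holds for every path, $u=\cell_j(\xi)$, and $\xi$ is not complete.

It follows that $\qr(I(Y))\ne\emptyset$ if and only if some candidate is complete. Theorem~\ref{thm:block} now shows that $\qr$ is unscalable.
\end{proof}

\section{Discussion}
\label{sec:discussion}

For plans with first-order local computation, negated atoms never prevent scalability, while one negated subquery can. We located the frontier for all prefix classes and for all self-join-free conjunctive queries with negated subqueries. The queries on the hard side are not just short of a good exponent: on a small polynomial number of nodes, no constant-round plan reduces their load by any fixed power of $m$.

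The most interesting open problem is whether exact counting helps. Our proof breaks down there, since Lemma~\ref{lem:fourier} is false for parity. We expect a lower bound to be difficult. Nodes that count can simulate constant-depth threshold circuits with $m^{1+\varepsilon}$ wires, for small $\varepsilon$, and the lower bounds that we know for such circuits have exponents that tend to one as the depth grows~\cite{IPS97}.

Within our model, it remains to classify queries with self-joins and individual queries with more deeply nested negation. We have not optimised the exponents in either direction. The bound of $\log m/\log\log m$ rounds is where the Fourier estimate stops being useful, and we know of no algorithm that comes close to it.

\appendix
\section*{Appendix}

\section{Proofs for Section~\ref{sec:block}: A lower bound for two block problems}

\begin{proof}[Proof of Lemma~\ref{lem:maps}]
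Choose all values $\sigma_{ij}(\xi_i)$ independently and uniformly. We show that each required property holds with probability $1-o(1)$.

A fibre has expected size $n$. By the Chernoff bound and a union bound, all fibres have size at most $2n$.

\smallskip\noindent\emph{(B1).}
For $j\ne j'$, the intersection of a fibre of $\sigma_{ij}$ with a fibre of $\sigma_{ij'}$ has binomially distributed size with mean $n^{1-a_i}\le1$. It has at least $s$ elements with probability at most $1/s!$. Hence all these intersections have size at most $\log n$. Two distinct cells in one block have different indices, and (B1) follows by multiplying over $i$.

\smallskip\noindent\emph{(B2).}
Two distinct elements of $X_i$ agree under five of the maps $\sigma_{ij}$ with probability at most $k^5n^{-5a_i}$. There are at most $n^{2a_i+2}\le n^{4a_i}$ pairs. Distinct candidates differ in some coordinate $i$, and (B2) follows.

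\smallskip\noindent\emph{(B3).}
We first establish the following statement about one coordinate $i$.
\begin{quote}
$(*)$ For all $E_1,\dots,E_k\subseteq Z_i$ of density at most $n^{-\theta/t}$, fewer than $k|Z_i|$ elements $\xi_i\in X_i$ satisfy $\sigma_{ij}(\xi_i)\in E_j$ for at least $\ell/t$ indices $j$.
\end{quote}
For fixed sets, each element has this property independently, with probability at most
\[
2^kn^{-\theta\ell/t^2}\le2^kn^{-a-1}\le\frac{1}{4|X_i|}.
\]
The last step uses $a_i+1\le a$. With $s=k|Z_i|$, the probability that at least $s$ elements have it is at most $4^{-s}$. There are at most $2^s$ choices of the sets, which proves $(*)$.

We now treat the coordinates one at a time, as is usual for block sources~\cite{CG88}. Let $E$ have at most $Mn^{-\theta}$ cells. Let $\phi_j(z_1,\dots,z_i)$ be the fraction of completions $(z_{i+1},\dots,z_t)$ for which $(j,z_1,\dots,z_t)\in E$. For the empty prefix this fraction is at most $n^{-\theta}$. Along the prefixes of a cell of $E$, it is positive and ends at $1$. So at some step $i$ it grows by a factor of at least $n^{\theta/t}$.

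Given a prefix $(z_1,\dots,z_{i-1})$ with positive fraction, the values $z_i$ that cause such a step have density at most $n^{-\theta/t}$, by averaging. If $\bl(\xi)$ has at least $\ell$ cells in $E$, then for some $i$ such a step occurs at $i$ for at least $\ell/t$ indices $j$. Fixing $\xi_1,\dots,\xi_{i-1}$ fixes all $k$ prefixes. It therefore fixes the sets $E_j$ of values that cause the step, which we take to be empty for prefixes with fraction zero. By $(*)$, at most a fraction $k|Z_i|/|X_i|=k/n$ of the choices of $\xi_i$ qualify. Summing over $i$ gives (B3).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
Let $N_0=kM$ be the number of cells, and identify $W$ with its characteristic vector. The functions
\[
\chi_A(W)=\prod_{u\in A}\frac{W_u-q}{\sqrt{q(1-q)}}
\]
form an orthonormal basis for the distribution of $W$~\cite[Chapter~8]{OD14}. We write $\hat f(A)$ for the coefficients of a function $f$ in this basis, $f^{=i}$ for its part of degree $i$, and $f^{>D}$ for its part of degree above $D$. Put $D=\lfloor n^{\alpha}\rfloor$ and $\zeta=2^{-\log^4n}$. We first show that
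\begin{equation}
\label{eq:tail}
\|g^{>D}\|_2^2\le\zeta\qquad\text{for all }g\in\cG.
\end{equation}

Linial, Mansour and Nisan~\cite{LMN93} prove the following for the uniform distribution. If a Boolean function has a layered circuit of depth $e$ and size $S$, then its Fourier weight above degree $D$ is at most $2S\cdot2^{-D^{1/e}/20}$.

Replace each $W_u$ by the AND of $\log(1/q)$ fresh uniform bits, and make the circuit for $g$ layered. Its size stays polynomial and its depth is $e\le(3\alpha/20)\log n/\log\log n$. Thus $D^{1/e}\ge\log^5n$, and $g$ is within squared distance $\zeta$ of a polynomial of degree $D$ in the uniform bits. Take the conditional expectation of this polynomial given $W$. Each monomial becomes a function of at most $D$ coordinates of $W$, and the distance to $g$ does not increase. This proves~\eqref{eq:tail}.

\medskip\noindent\textbf{1.}
If $H\subseteq A$, then $\partial_H\chi_A=(q(1-q))^{-|H|/2}\chi_{A\setminus H}$, and otherwise $\partial_H\chi_A=0$. Since $\partial_Hg$ takes integer values,
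\begin{align*}
\sum_{|H|=h}\Pr[\partial_Hg(W)\ne0]
&\le\sum_{|H|=h}\|\partial_Hg\|_2^2
=(q(1-q))^{-h}\sum_A\binom{|A|}{h}\hat g(A)^2\\
&\le(2/q)^h\big(D^h\,\mathbb{E}g+N_0^h\zeta\big).
\end{align*}
Here we used~\eqref{eq:tail} and $\sum_A\hat g(A)^2=\mathbb{E}g^2=\mathbb{E}g$. Now sum over $g\in\cG$. We have $\sum_g\mathbb{E}g\le L$ and $|\cG|N_0^h\zeta\le2^{O(\log^3n)-\log^4n}\le1$. The total is at most $2L(2D/q)^h\le2L(2n^{2\alpha})^h$.

\medskip\noindent\textbf{2.}
Let $\mathbb{E}_u$ denote the average over coordinate $u$, and define
\[
\cL f=\sum_u(f-\mathbb{E}_uf)=\sum_i i\,f^{=i}.
\]
Let $f$ take values in $[0,K]$, where $K\ge1$, and put $R_f(W)=\sum_{i>D}i\,|f^{=i}(W)|$. We claim that
\begin{equation}
\label{eq:laplace}
R_f(W)\le1\quad\text{implies}\quad|\cL f(W)|\le5D^2K.
\end{equation}
For $s\in[0,1]$, the number $\sum_is^if^{=i}(W)$ is the expected value of $f$ after each coordinate of $W$ is resampled with probability $1-s$. It therefore lies in $[0,K]$. If $R_f(W)\le1$, the polynomial $\sum_{i\le D}s^if^{=i}(W)$ has absolute value at most $K+1$ on $[0,1]$. Markov's inequality for polynomials bounds its derivative at $s=1$ by $2D^2(K+1)$ in absolute value. Adding the terms of degree above $D$ gives~\eqref{eq:laplace}.

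We apply this to each $g\in\cG$, with $K=1$, and to $F=\sum_{g\in\cG}g$, with $K=L$. Since $\mathbb{E}R_f\le N_0^2\|f^{>D}\|_2$, the premise of~\eqref{eq:laplace} fails for one of these functions with probability at most $2|\cG|N_0^2\sqrt\zeta=n^{-\omega(1)}$. Assume that it holds for all of them.

For a Boolean function $g$, the term $g(W)-\mathbb{E}_ug(W)$ is zero if $\partial_ug(W)=0$. Otherwise it has absolute value at least $q$, and it is positive if $g(W)=1$ and negative if $g(W)=0$. Hence
\begin{align*}
q\cdot\big|\{(g,u):\partial_ug(W)\ne0\}\big|
&\le\sum_{g\in\cG}|\cL g(W)|
=2\sum_{g:\,g(W)=1}\cL g(W)-\cL F(W)\\
&\le10D^2L+5D^2L.
\end{align*}
So at most $15D^2L/q\le15n^{3\alpha}L$ cells affect $\cG$ at $W$.
\end{proof}

\section{Proofs for Section~\ref{sec:fans}: Conjunctive queries with negated subqueries}

\begin{proof}[Proof of Theorem~\ref{thm:fans}.3]
We run the following procedure for each subquery $\psi$ and each atom $S$ of $\psi$. Initially, let $E$ be the set of outer variables that do not occur in $S$. Let $\cP(E)$ be the set of all exit paths of $\psi$ that start at a variable of $S$ and end in $E$.
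\begin{itemize}
\item If $\cP(E)$ is empty, stop without a fan.
\item If $\cP(E)$ is nonempty and satisfies (F2), report that it is a fan.
\item Otherwise, choose an atom that violates (F2), remove its variables from $E$, and repeat.
\end{itemize}
Each repetition removes an element from $E$. The paths need not be listed. Their set of ends is found by graph reachability, and an atom meets all of them exactly when no such path remains after its variables are deleted. The procedure therefore takes polynomial time. A reported set is a fan, since $S$ witnesses (F1).

Conversely, let $\cP$ be a fan for which $S$ witnesses (F1). By (F2), $S$ contains no end of $\cP$, so all these ends are initially in $E$. As long as this is the case, every path of $\cP$ has a final segment in $\cP(E)$. Then $\cP(E)$ is nonempty, and an atom that meets all of its paths meets all paths of $\cP$. By (F2), such an atom contains no end of $\cP$. Thus no end of $\cP$ is ever removed from $E$, and the procedure reports a fan.
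\end{proof}

\end{document}
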